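# Three Rounds Suffice: The Optimal Trade-off between Rounds and State-wise Annotations in Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When expert effort is counted per annotated state, interaction beats Behavior Cloning (BC). Li and Zhang showed that the return range $R$ in the cost of BC can be replaced by the recovery cost $\mu$. Their algorithm reweights the whole policy class after every annotation, whereas practical systems retrain only a few times. We determine what each round of retraining is worth when the expert can take over an episode.

(1) For deterministic experts in a class of dimension $d$, with horizon $H$, the minimax number of annotations for suboptimality $\varepsilon$ in $r\ge2$ rounds is
$$\tilde\Theta\Big(dH\Big[\frac\mu\varepsilon+\Big(\frac R\varepsilon\Big(1+\frac\mu\varepsilon\Big)\Big)^{1/r}\Big]\Big).$$
For small $\varepsilon$, one, two and three rounds cost $dH/\varepsilon$ times $R$, $\sqrt{\mu R}$ and $\mu$, and further rounds gain at most logarithmic factors. (2) The rate is attained by Relay, a hybrid algorithm that starts from offline demonstrations and solves one supervised learning problem per round. (3) A log-loss variant gives a three-round guarantee for stochastic experts that reveal only sampled actions.

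## 1 Introduction

Behavior Cloning fits a policy to expert demonstrations. Its weakness is compounding error: after one mistake, the learner may reach states on which it was never trained. Foster, Block and Misra [2] showed that BC is nevertheless minimax optimal when cost is counted in trajectories. Li and Zhang [1] showed that counting annotated states changes this conclusion. For a class of $B$ policies, BC uses $O(RH\log B/\varepsilon)$ annotations, while their algorithm Stagger uses $O(\mu H\log B/\varepsilon)$. The ratio $R/\mu$ can be as large as $H$.

Stagger obtains this saving through complete adaptivity. It labels one state, updates exponential weights over the class, and redeploys. Its guarantee therefore needs as many deployments as annotations, as well as an online learner for the class. In robotics, by contrast, one typically collects a large batch of corrections, runs supervised learning, and repeats a few times [11, 12]. This leads to our question:

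> *How many rounds of data collection does it take to obtain the benefit of interaction, and how much of it does each round deliver?*

We answer this question up to logarithmic factors.

1. **A few rounds of supervised learning suffice.** Relay calls an empirical risk minimization (ERM) oracle once per round, and its first round is offline. For $\varepsilon\le\mu^2/R$, three rounds match the bound of Stagger up to a constant factor. The class may be infinite (Theorem 1).

2. **The approach extends to stochastic experts**, with log-loss fits in place of ERM (Theorem 2).

3. **The trade-off is optimal for every number of rounds.** We prove matching lower bounds, both for separate offline and interactive budgets (Theorem 3) and for a total budget (Theorem 4). They hold with three actions, known dynamics and unlimited unannotated rollouts.

4. **Takeovers are necessary.** Relay sometimes lets the expert finish an episode. A learner that only relabels completed rollouts can need $\tilde\Omega(H)$ rounds (Proposition 6).

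The table compares the guarantees for $\varepsilon\lesssim\mu^2/R$, omitting logarithms. For a finite class, read $d=\log B$.

| Method | Rounds | Annotations | Learning primitive |
|---|---|---|---|
| BC [2] | 1 | $R\,dH/\varepsilon$ | ERM |
| Forward training [3] | $H$ | $\mu\,dH^2/\varepsilon$ | ERM |
| Stagger [1], finite classes | $\mu\,dH/\varepsilon$ | $\mu\,dH/\varepsilon$ | exponential weights |
| **Relay** | **2** | $\sqrt{\mu R}\,dH/\varepsilon$, optimal for two rounds | ERM |
| **Relay** | **3** | $\mu\,dH/\varepsilon$, optimal for any number of rounds | ERM |

## 2 Preliminaries

**Episodic MDPs.** We consider an MDP with horizon $H$ and countable state and action spaces. States include the step index. Every trajectory has total reward in $[0,R]$, and $J(\pi)$ is the expected return of $\pi$. The suboptimality of $\pi$ is $J(\pi^E)-J(\pi)$, where $\pi^E$ is the expert. With $V^E_h,Q^E_h$ denoting the expert's value functions, we assume *$\mu$-recoverability*:
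$$\Delta_h(s,a):=V_h^E(s)-Q_h^E(s,a)\le\mu\quad\text{for all }h,s,a.$$
The performance difference lemma [20] states that, for any possibly history-dependent $\pi$,
$$J(\pi^E)-J(\pi)=\mathbb E^\pi\sum_{h=1}^H\Delta_h(s_h,a_h).\tag{1}$$
Suboptimality is thus at most $\min\{R,\mu H\}$. We work in the range $\mu\le R\le\mu H$ and $\varepsilon\le R$.

**Policy classes.** The expert belongs to a known class $\mathcal B$, of size $B$ when finite. Outside Section 3.2 and Appendix B, its members are deterministic. A *mistake* is then an action different from the expert's, and an ERM oracle returns any member of $\mathcal B$ consistent with its data.

The *graph dimension* $d$ is the largest VC dimension of $\{s\mapsto\mathbf 1[\pi(s)\ne f(s)]:\pi\in\mathcal B\}$ over all functions $f$. It is at most $\log_2B$, and it equals the VC dimension when there are two actions.

**Imitation learning in rounds.** Each round proceeds as follows.

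- Using the data from earlier rounds, the learner chooses finitely many episodes and a strategy for each.
- A strategy may query the expert at any state visited so far in its episode, including the current state. Its actions and further queries may depend on the answers.
- Episodes in the same round do not see each other's observations.

As in [1], each query costs one annotation, rollouts are free, and rewards are unobserved. An offline demonstration costs $H$ annotations. The output policy may use memory and randomness.

The protocol of [1] queries only after a rollout ends. Acting on the expert's answer is also allowed in the original DAgger [4] and in intervention methods [10, 11].

A learner *succeeds* if, on every admissible instance, with probability at least $2/3$ it both respects its budgets and returns a policy of suboptimality at most $\varepsilon$. Let $N^*(\varepsilon,r)$ be the least total budget at which every class of graph dimension at most $d$ has a successful $r$-round learner. The letters $c,C$ denote positive universal constants.

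## 3 State-wise Annotation with Few Rounds

### 3.1 Relay: Algorithm and Analysis

Relay trains a sequence of policies. Each one learns to notice the mistakes of its predecessor and to finish the episode from there.

**Definition (Relay policy).** Given policies $\pi_1,\dots,\pi_j$ and rates $p_1,\dots,p_{j-1}$, draw independent coins $\xi_{i,h}\sim\mathrm{Bernoulli}(p_i)$. The policy $\Pi_j$ keeps an index $i$, initially 1. At step $h$, it increments $i$ for as long as
$$i<j,\qquad \xi_{i,h}=1,\qquad \pi_{i+1}(s_h)\ne\pi_i(s_h).$$
It then plays $\pi_i(s_h)$. Let $\tau_j$ be the step at which the index reaches $j$, with $\tau_1=1$ and $\tau_j=\infty$ if this never happens.

The algorithm takes a number $k\ge1$ of interactive rounds and a target failure probability $0<\alpha\le\min\{1,\varepsilon/\mu\}$ for the initial cloned policy. Set
$$\lambda=\max\Big\{2,\Big(\frac{3R\alpha}\varepsilon\Big(1+\frac\mu\varepsilon\Big)\Big)^{1/k}\Big\},\qquad \gamma_j=\frac{2^{-j}\varepsilon}{3\mu},$$
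$$\phi_1=\alpha,\qquad \phi_2=\alpha\min\Big\{\frac12,\frac{1+\mu/\varepsilon}\lambda\Big\},\qquad \phi_{j+1}=\frac{\phi_j}\lambda\ \ (j\ge2),\qquad p_j=\min\Big\{1,\frac{\phi_j}{\gamma_j}\Big\}.$$
For a finite class, let $D=\ln((3k+1)B/\delta)$. For a general class and $k=O(\log(2R/\varepsilon))$, take $D=O\big(d\log\frac{2dHR}{\varepsilon\alpha}+\log\frac1\delta\big)$, as specified in Appendix A.

**Algorithm 1: Relay**

1. Fit $\pi_1$ by ERM on $\lceil D/\alpha\rceil$ offline demonstrations.
2. For $j=1,\dots,k$, collect the following two batches in one round, then fit $\pi_{j+1}$ by ERM on their union.
   - *Audits.* Run $\lceil DH/\gamma_j\rceil$ episodes of $\Pi_j$. In each, draw $h$ uniformly from $[H]$ and query $s_h$ if $h\ge\tau_j$.
   - *Takeovers.* Start $\lceil D/\phi_{j+1}\rceil$ episodes with $\Pi_j$. At each step $h\ge\tau_j$, query with probability $p_j$. From the first answer that differs from $\pi_j(s_h)$, query and follow the expert at every step, including that one.
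3. Output $\Pi_{k+1}$.

**Theorem 1.** With probability at least $1-\delta$, Relay returns a policy of suboptimality at most $\varepsilon$. It uses $k+1$ ERM calls, $\lceil D/\alpha\rceil$ demonstrations, and
$$O\big(DH(\mu/\varepsilon+k\lambda)\big)$$
interactive annotations.

For example, take $k=2$ and $\alpha=\varepsilon/\mu$ with $\varepsilon\le\mu^2/R$. Then $\lambda=O(\sqrt{R/\varepsilon})=O(\mu/\varepsilon)$. The total cost for a finite class, including demonstrations, is $O(\mu H\log(B/\delta)/\varepsilon)$, which is the bound of Stagger.

The proof rests on the fact that ERM generalizes at a rate set by the number of independent episodes, however few labels each contains. Once $\pi_j$ rarely fails, most takeover episodes contain few labels, so the budget pays for many of them. The clone $\pi_{j+1}$ then reproduces the whole supervised episode, including the moment of takeover, with a much smaller failure probability. The audits control the episodes in which it misses that moment. Mistakes before the last handover cost $\mu$ each, and only a failure of the last policy costs $R$.

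### 3.2 Stochastic Experts

One sampled action of a stochastic expert does not reveal whether the learner has erred. We therefore spend a separate round learning when to hand over.

Let $\mathcal B$ be a finite class of stochastic policies, and let each query return a fresh sample from $\pi^E(\cdot\mid s)$. Write $\mathsf h^2(p,q)=1-\sum_a\sqrt{p(a)q(a)}$, and let $\mathsf h_s^2(\pi,\pi')$ be this distance between the action distributions at $s$. Define
$$\bar\sigma^2=\sup_\pi\mathbb E^\pi\sum_h\operatorname{Var}_{a\sim\pi^E(\cdot\mid s_h)}Q_h^E(s_h,a),$$
which is zero for a deterministic expert. Fix $0<\beta\le1/44$, and put $b_j=(22\beta)^{j-1}$ and $D=\ln((4k+2)B/\delta)$.

**Algorithm 2: Soft-Relay.** Set $\tau_1=1$. For $j=1,\dots,k+1$:

1. *Recovery round.* Run $\lceil D/(\beta b_j)\rceil$ episodes that follow $\Pi_{j-1}$ before $\tau_j$ and the expert from $\tau_j$ on. For $j=1$ these are offline demonstrations. Fit $\pi_j$ by minimizing log loss. Let $\Pi_j$ follow $\Pi_{j-1}$ before $\tau_j$ and $\pi_j$ from then on.
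2. *Audit round, if $j\le k$.* Run $\lceil DH/(\beta b_j)\rceil$ audits of $\Pi_j$, and fit $\pi_j'$ by minimizing log loss. Let $\tau_{j+1}$ be the first $h\ge\tau_j$ with $\sum_{t=\tau_j}^h\mathsf h^2_{s_t}(\pi_j,\pi'_j)\ge1$.

Output $\hat\pi=\Pi_{k+1}$.

**Theorem 2.** Soft-Relay runs $2k+1$ rounds. With probability at least $1-\delta$, it uses $O(kDH/\beta)$ annotations and satisfies
$$\mathbb E^{\hat\pi}\sum_h\mathsf h^2_{s_h}(\hat\pi,\pi^E)\le92\beta+H(22\beta)^{k+1},$$
$$J(\pi^E)-J(\hat\pi)\le28\bar\sigma\sqrt\beta+184\mu\beta+R(22\beta)^{k+1}.$$
In the first line, the distance refers to the policy in control at step $h$.

Take $k=1$ and $\beta\le1/H$. With $N$ annotations, three log-loss fits then give on-policy error $O(D/N)$ per state. This is the error measure and the rate that Stagger obtains by online learning.

## 4 The Value of a Round in Hybrid Imitation Learning

### 4.1 Matching Lower Bounds

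With $d/\alpha$ demonstrations, BC has suboptimality about $R\alpha$. Removing compounding error means reducing this to $\mu\alpha$. The next theorem shows that Relay is optimal across that range. Write $c_r=c\,r^{-C}$.

**Theorem 3.** Let $d\ge2$, $r=k+1\ge2$, $H\ge40(r+1)$, $0<\alpha\le1$ and $\mu\alpha\le\varepsilon\le c_rR\alpha$. Suppose
$$N_{\rm int}<c_r\,dH\Big[\frac\mu\varepsilon+\Big(\frac{R\alpha}\varepsilon\Big(1+\frac\mu\varepsilon\Big)\Big)^{1/k}\Big].$$
Then there is a three-action class of graph dimension at most $d$ for which no learner succeeds with $dH/\alpha$ annotations in its first round and $N_{\rm int}$ in the next $k$ rounds. This holds even when the dynamics are known.

Optimizing the split between the two budgets gives our main result.

**Theorem 4.** Let $d\ge2$, $H\ge C$ and $\varepsilon\le cR$. Then $N^*(\varepsilon,1)=\tilde\Theta(dHR/\varepsilon)$, and for every $r\ge2$,
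$$N^*(\varepsilon,r)=\tilde\Theta\Big(dH\Big[\frac\mu\varepsilon+\Lambda_r\Big]\Big),\qquad \Lambda_r:=\Big(\frac R\varepsilon\Big(1+\frac\mu\varepsilon\Big)\Big)^{1/r}.$$
The hidden factors are polylogarithmic in $dHR/\varepsilon$, uniformly in $r$.

Solving for $\varepsilon$ and ignoring logarithms in the budget, $ndH$ annotations in $r\ge2$ rounds give suboptimality
$$\frac\mu n+\sqrt{\frac{\mu R}{n^r}}+\frac R{n^r}.$$
The first term is the statistical cost. The other two are the cost of compounding, and each additional round has the effect of dividing $R$ by $n$.

At $\varepsilon=\mu$ the complexity is $\tilde\Theta(dH(R/\mu)^{1/r})$, so no fixed number of rounds is optimal. At finer accuracy the hierarchy stops at three. This already happens for the finite classes studied in [1].

**Corollary 5.** Let $H\ge C$, $\varepsilon\le c\mu^2/R$ and $\log B\ge C\log(HR/\varepsilon)$. Up to a factor $O(\log(HR/\varepsilon))$, the minimax annotation complexity for classes of size $B$ is
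$$\frac{H\log B}\varepsilon\times\begin{cases}R,&r=1,\\ \sqrt{\mu R},&r=2,\\ \mu,&r\ge3.\end{cases}$$

This also supplies a state-wise lower bound for general recoverability constants, as asked for in [1, Appendix A].

Call a round a *relabeling round* if no action in it depends on an answer from that round.

**Proposition 6.** Let $d\ge2$, $H\ge C$, $0<\alpha\le1$ and $\mu\alpha\le\varepsilon\le cR\alpha$. There is a class of graph dimension at most $d$ with the following property. A learner that succeeds with $dH/\alpha$ first-round annotations, followed by $N_{\rm int}$ annotations in $k$ relabeling rounds, has $k\ge cH/\log(2+HN_{\rm int})$.

### 4.2 The MDP Construction

An episode consists of stages. Each stage shows a random tag and asks the agent to enter a key. The expert's behavior in a stage is informative only if its tag, and all earlier tags and keys, equal their secret values. There are two kinds of stage.

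- A *lock* has a long key. Passing it without knowing the key takes many queries in every episode. It tolerates a constant fraction of mistakes, so a policy cannot cheaply avoid the later stages by failing on purpose.
- A *gate* hides one block of unusual actions. It is expensive to find, and missing it costs just enough that the learner cannot ignore it.

During round $t$, the learner can afford to pass stage $t$ only a limited number of times. We make the next secret tag rare enough that none of these episodes is likely to see it. Each round then reveals one stage, and after $r$ rounds the learner knows nothing about stage $r+1$.

## 5 Related Work

**Imitation learning with interactive demonstrations.** Forward training [3] and DAgger [4] remove compounding error with a number of supervised fits that grows with the horizon. Rajaraman et al. [5] separate offline from interactive learning under recoverability. Our cost model, hybrid formulation and benchmark rate come from Li and Zhang [1], and our audits use their sampling rule. Recent work finds other benefits of interaction, arising from representation and misspecification [6, 7] or from expert noise [8, 9]. Those works do not address the trade-off between rounds and state-wise annotations.

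**Takeovers and stopping rules.** Collecting data through expert takeovers is established practice [10, 11, 12], and handoffs triggered by accumulated discrepancy are used in distillation [13]. Goel, Pei and Wang [14] stop a policy when a validator disagrees with it, or when their cumulative Hellinger distance crosses a threshold. They use these rules to abstain under dynamics shift. We use rules of the same form to pass control between learned policies.

**Proof techniques.** Bounding the error of cloning over whole episodes follows [2] and, for VC classes, [16]. Training on the failures of an earlier hypothesis recalls Schapire's boosting by filtering [15]. The lock uses the backtracking idea of noisy search [17], and the staged lower bound is in the style of pointer chasing [18].

## 6 Conclusion

We determined the minimax trade-off between rounds and state-wise annotations. Offline demonstrations followed by two batches of corrections achieve the optimal rate at fine accuracy, using only supervised learning. One batch does not.

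**Limitations.** Our results assume realizability, free rollouts and known problem parameters. Relay needs an expert who can take over, and it outputs a short sequence of policies with a switching rule. For finite classes with $r\ge3$ and $\varepsilon\gg\mu^2/R$, the upper bound holds with $d=\log B$, but the matching lower bound is in terms of graph dimension only. The optimal trade-off for stochastic experts remains open.

## A Proof for Relay

Let $\delta'=\delta/(3k+1)$. Choose $D$ so that Lemma 11 holds at confidence $\delta'$ for every batch. For $k=O(\log(2R/\varepsilon))$, each batch has at most $D\cdot\mathrm{poly}(H,R/\varepsilon,1/\alpha)$ episodes, which gives the value of $D$ stated in Section 3.1.

For fixed fitted policies, define the following quantities on fresh episodes:

- $A_j=\Pr^{\Pi_j}[\tau_j\le H]$;
- $f_j=\Pr^{\Pi_j}[\pi_j\text{ makes a mistake at some }h\ge\tau_j]$;
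- $g_j=\mathbb E^{\Pi_j}\sum_{h\ge\tau_j}\mathbf 1[\pi_{j+1}(s_h)\ne\pi^E(s_h)]$;
- $e_j$, the probability that $\pi_{j+1}$ is wrong at some queried state of a takeover episode from iteration $j$.

Given earlier rounds, the episodes within each batch are i.i.d. Apply Lemma 11 to their sets of queried states. The error probability of $\pi_{j+1}$ on an audit is $g_j/H$. Hence, with probability at least $1-(2k+1)\delta'$,
$$f_1\le\phi_1,\qquad g_j\le\gamma_j,\qquad e_j\le\phi_{j+1}\quad(j\le k).\tag{2}$$
For $f_1$ we used that $\pi_1$ and the expert generate the same trajectory until the first mistake.

**Lemma 7.** We have $f_{j+1}\le e_j$ and $A_{j+1}\le f_j+e_j$. For $j\le k$, the expected number of mistakes that $\Pi_{k+1}$ makes while playing $\pi_j$ is at most $g_j+f_j(1-p_j)/p_j$.

*Proof.* Couple $\Pi_j$, $\Pi_{j+1}$ and a takeover episode, using common transitions for as long as their actions agree. Use the coins $\xi_{j,h}$ both for the checks in $\Pi_{j+1}$ and for the random queries.

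Suppose $\pi_{j+1}$ is correct at every queried state of the takeover episode. By induction over steps, $\Pi_{j+1}$ follows that episode exactly. It hands over precisely when the expert takes over, and it makes no mistake afterwards. This gives $f_{j+1}\le e_j$. A takeover requires a mistake by $\pi_j$, so it has probability at most $f_j$. This gives the second bound.

For the last claim, $\Pi_{k+1}$ agrees with $\Pi_j$ before $\tau_{j+1}$. Condition on the whole run of $\Pi_j$, which is independent of the coins $\xi_{j,h}$. Mistakes of $\pi_j$ at states where $\pi_{j+1}$ is also wrong contribute at most $g_j$ in expectation. At every other mistake the two policies disagree, so control passes if the coin is 1. The expected number of such mistakes before the handover is at most $(1-p_j)/p_j$. It is zero unless $\pi_j$ errs at some $h\ge\tau_j$, an event of probability $f_j$. ∎

**Proof of Theorem 1.** Assume (2). By Lemma 7, $f_j\le\phi_j$ for all $j$.

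*Suboptimality.* Let $\Pi'$ follow $\Pi_{k+1}$ before $\tau_{k+1}$ and the expert from then on. The two policies differ with probability at most
$$\phi_{k+1}\le\alpha(1+\mu/\varepsilon)\lambda^{-k}\le\varepsilon/(3R).$$
The choice of $p_j$ gives $f_j(1-p_j)/p_j\le\gamma_j$. By Lemma 7, $\Pi'$ makes at most $2\sum_j\gamma_j\le2\varepsilon/(3\mu)$ mistakes in expectation. By (1), the suboptimality of $\Pi_{k+1}$ is at most $2\varepsilon/3+R\cdot\varepsilon/(3R)=\varepsilon$.

*Annotations.* An audit has expected cost at most $A_j$. A takeover episode has expected cost at most $H(A_jp_j+f_j)$. The conditional expected cost of iteration $j$ is therefore at most
$$2DH\Big[\frac{A_j}{\gamma_j}+\frac{\phi_j}{\phi_{j+1}}\Big(\frac{A_j}{\gamma_j}+1\Big)\Big].$$
For $j=1$, we have $A_1/\gamma_1=6\mu/\varepsilon$ and $\phi_1/\phi_2=\max\{2,\lambda/(1+\mu/\varepsilon)\}$. The cost is $O(DH(\mu/\varepsilon+\lambda))$.

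For $j\ge2$, we have $A_j\le2\phi_{j-1}\le2^{3-j}\alpha$, so $A_j/\gamma_j\le24\alpha\mu/\varepsilon\le24$. The cost is $O(DH\lambda)$.

The bound for each round uses (2) only for earlier rounds. Apply Lemma 12 conditionally in each round, with confidence $\delta'$, and take a union bound. ∎

## B Proof for Soft-Relay

Along a run of $\Pi_j$, define
$$X_j=\sum_{h\ge\tau_j}\mathsf h^2_{s_h}(\pi_j,\pi^E),\qquad W_j=\sum_{h\ge\tau_j}\mathsf h^2_{s_h}(\pi_j',\pi^E),\qquad Y_j=\sum_{h\ge\tau_j}\mathsf h^2_{s_h}(\pi_j,\pi_j').$$

**Estimation.** In each round, minimizing log loss maximizes the likelihood of the episodes, since all other factors are common to the candidates. Apply Lemma 13 with confidence $\delta/(4k+2)$.

In a recovery round, the law of $\Pi_j$ is within squared Hellinger distance $\beta b_j$ of the law of a recovery episode. Lemma 14 gives $\mathbb E\min\{1,X_j\}\le10\beta b_j$. In an audit round, the squared Hellinger distance between the two data laws is $\mathbb EW_j/H$. Hence $\mathbb EW_j\le\beta b_j$.

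**Handovers.** The triangle inequality gives $Y_j\le2X_j+2W_j$, so
$$\Pr[\tau_{j+1}\le H]\le\mathbb E\min\{1,Y_j\}\le22\beta b_j=b_{j+1}.$$
Every round therefore has conditional expected cost $O(DH/\beta)$. Lemma 12 gives the annotation bound, and the total failure probability is at most $\delta$.

**On-policy error.** The part of $Y_j$ accumulated strictly before $\tau_{j+1}$ is at most $\min\{1,Y_j\}$. By the triangle inequality again, for $j\le k$,
$$\mathbb E\sum_{\tau_j\le h<\tau_{j+1}}\mathsf h^2_{s_h}(\pi_j,\pi^E)\le2\mathbb E\min\{1,Y_j\}+2\mathbb EW_j\le46\beta b_j.$$
Moreover, $\sum_jb_j\le2$ and $X_{k+1}\le H\min\{1,X_{k+1}\}$. This proves the first inequality of Theorem 2.

**Return.** Let $\Pi'$ follow $\hat\pi$, but switch to the expert at the first step where the partial sum of $X_{k+1}$ reaches 1. The switch has probability at most $10\beta b_{k+1}\le(22\beta)^{k+1}$. The expected cumulative squared Hellinger error of $\Pi'$ is at most $92\beta$.

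Fix a state. Let $p$ be the action distribution of $\Pi'$ and $q$ that of the expert. Since $\mathbb E_q\Delta=0$ and $\Delta\le\mu$,
$$\mathbb E_p\Delta=\sum_a(\sqrt p-\sqrt q)^2\Delta+2\sum_a(\sqrt p-\sqrt q)\sqrt q\,\Delta\le2\mu\,\mathsf h^2(p,q)+2\sqrt{2\,\mathsf h^2(p,q)\operatorname{Var}_q\Delta}.$$
By (1) and Cauchy–Schwarz, $\Pi'$ has suboptimality at most $184\mu\beta+2\bar\sigma\sqrt{184\beta}$. Adding $R(22\beta)^{k+1}$ completes the proof. ∎

## C Proof for Theorem 3

### C.1 Staged instances

Fix a number $m$ of stages with $T:=\lfloor H/m\rfloor\ge40$, and positive integers $K_1,\dots,K_m$. Put $\omega_j=\prod_{i\le j}K_i^{-1}$.

- **Dynamics.** The actions are $0,1,*$. The first $mT$ steps form $m$ stages of length $T$. When stage $j$ begins, a tag $z_j$ is drawn uniformly from $[K_j]$. The state records all tags and actions so far.
- **Secrets.** The actions in stage $j$ determine an entered key $y_j\in U_j\cup\{\bot\}$. Experts are indexed by $\psi=(\psi_1,\dots,\psi_m)$, where $\psi_j=(\theta_j,u_j)\in[K_j]\times U_j$.
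- **Passing.** An episode *passes* stage $j$ if $(z_i,y_i)=\psi_i$ for all $i\le j$. It is *live* in stage $j$ if it passes stage $j-1$ and $z_j=\theta_j$. Every episode passes stage 0.
- **Reward.** The only reward is the terminal reward $(R-\mu\cdot\#\text{mistakes})_+$.

The expert plays $*$ unless the episode is live in the current stage. Each stage has a *weight* $w_j$ and a *price* $\chi_j$, and is of one of two types.

**Lock.** Let $\ell=\lfloor T/2\rfloor$ and $U_j=\{0,1\}^\ell$. The stage starts with an empty stack. Actions 0 and 1 push that bit, and $*$ pops if possible. The entered key is the bottom $\ell$ bits of the final stack, or $\bot$ if the stack is shorter. When live, the expert pushes the next bit of $u_j0^\infty$ if the stack is a prefix of that string, and pops otherwise. Set $w_j=T/4$ and $\chi_j=\ell/10$.

**Gate of integer width $1\le w_j\le T/20$.** The stage contains $L_j=\lfloor T/w_j\rfloor$ disjoint blocks of length $w_j$, and $U_j=[L_j]$. The entered key is the block in which the agent plays the most 1s, with ties broken by index. When live, the expert plays 1 in block $u_j$ and $*$ elsewhere. Set $\chi_j=K_jL_j/8$.

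The dynamics do not depend on $\psi$. The expert's value is $(R-\mu\cdot\#\text{past mistakes})_+$, so every instance is $\mu$-recoverable. Suboptimality equals $\mathbb E\min\{R,\mu\cdot\#\text{mistakes}\}$.

Call a policy *good* if it passes stage $m$ with probability greater than $\omega_m/2$. Define
$$\varepsilon_0=\tfrac12\min_j\omega_j\min\{R,\mu w_j\}.$$

**Lemma 8.**

(a) The experts induce at most $2p+1$ labelings of any $p$ states. In particular, their graph dimension is at most 2.

(b) A policy that is not good has suboptimality at least $\varepsilon_0$.

(c) Given $\psi_{<m}$ and $\theta_m$, a policy is good for at most one value of $u_m$.

*Proof.* (a) Arrange the secrets as leaves of a tree by writing $\theta_1,u_1,\theta_2,u_2,\dots$ in order, with lock keys written bit by bit. For a state and $a\in\{0,1\}$, the secrets whose expert plays $a$ there form a subtree or the empty set. Thus $p$ states define $2p$ sets, any two of which are nested or disjoint. The labeling by a secret is determined by the smallest set containing it, if any. Finally, $2\cdot3+1<2^3$.

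(b) We first show that a live episode that fails stage $j$ makes at least $w_j$ mistakes.

For a lock, let $\Phi$ be twice the length of the common prefix of the stack and $u_j0^\infty$, minus the stack height. An expert action increases $\Phi$ by 1, and any action decreases it by at most 1. With at most $T/4$ mistakes, the final $\Phi$ is at least $\ell$. The common prefix has length at least $\Phi$, so the episode passes.

For a gate, let $n_y$ count the 1s played in block $y$. If $y_j\ne u_j$, there are at least $(w_j-n_{u_j})+n_{y_j}\ge w_j$ mistakes.

Now let $P_j$ be the probability of passing stage $j$. The disjoint events "live in stage $j$ but fails it" have probabilities $F_j=P_{j-1}/K_j-P_j$. Telescoping gives $\sum_jF_j/\omega_j=1-P_m/\omega_m\ge1/2$. The suboptimality is therefore at least $\sum_jF_j\min\{R,\mu w_j\}\ge\varepsilon_0$.

(c) The passing events for different values of $u_m$ are disjoint subsets of the event of being live in stage $m$. That event has probability at most $\omega_m$. ∎

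### C.2 One round reveals one stage

**Lemma 9.** Consider a learner that runs $m-1$ rounds with budgets $q_1,\dots,q_{m-1}$, followed by a fully sequential phase with budget $q_m\le\chi_m$. Suppose
$$\sum_{t<m}\Big(\frac{1+q_t/\chi_t}{K_{t+1}}+\frac1{K_t}\Big)\le\frac14.\tag{3}$$
For uniformly random $\psi$, the probability that it respects all budgets and outputs a good policy is less than $1/2$.

*Proof.* Fix the learner's randomness and the tags of all training episodes. These are independent of $\psi$. The learner is now a deterministic function of the answers it receives.

Let $\pi^{(t)}$ agree with the expert in stages $1,\dots,t$ and play $*$ afterwards. It depends only on $\psi_{\le t}$, and $\pi^{(m)}=\pi^E$. For a list of episodes, let $N^{(t)}$ be the number of queries made when $\pi^{(t)}$ answers. Two facts hold for $t<t'$.

- **(F1)** An episode runs identically under $\pi^{(t)}$ and $\pi^{(t')}$ unless, under $\pi^{(t)}$, it makes a query, passes stage $t$, and has $z_{t+1}=\theta_{t+1}$. Indeed, the first differing answer must concern a live state beyond stage $t$.
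- **(F2)** If the list is independent of $\psi_{>t}$, then $\Pr[N^{(t')}<N^{(t)}/2\mid\psi_{\le t}]\le1/K_{t+1}$. By (F1), this event requires the episodes with tag $\theta_{t+1}$ to account for more than half of $N^{(t)}$. At most one tag value does so.

Define the *censored run* by answering round $t$ with $\pi^{(t)}$ and the sequential phase with $\pi^E$. In this run, the strategies for round $t$ depend only on $\psi_{<t}$.

*Step 1: the real run is unlikely to leave the censored run within budget.* Condition on $\psi_{<t}$ and consider those strategies. Let $Z$ count the episodes that, under $\pi^{(t)}$, make a query and pass stage $t$. Let $E_t$ be the event that one of them has $z_{t+1}=\theta_{t+1}$ and that $N^{(m)}\le q_t$. If the real run respects its budgets and first differs from the censored run in round $t$, then $E_t$ occurs.

By (F2), the event $\{N^{(m)}\le q_t,\ N^{(t)}>2q_t\}$ has probability at most $1/K_{t+1}$. Given $\psi_{\le t}$, one of the $Z$ episodes has the correct next tag with probability at most $Z/K_{t+1}$. It remains to control $Z$ when $N^{(t)}\le2q_t$.

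Suppose stage $t$ is a lock. Whether an episode makes a first query does not depend on any answer in the round. We may therefore assume that there are at most $2q_t$ querying episodes. When $N^{(t)}\le2q_t$, at most $4q_t/\ell$ of them make more than $\ell/2$ queries. Each episode is a ternary decision tree whose leaves determine the entered key. It passes using at most $\ell/2$ queries with probability at most $3^{\ell/2}2^{-\ell}\le3/\ell$. Hence
$$\mathbb E\big[Z\,\mathbf 1\{N^{(t)}\le2q_t\}\big]\le10q_t/\ell=q_t/\chi_t.$$

Suppose stage $t$ is a gate. The number $N^{(t-1)}$ is fixed by the conditioning. If it exceeds $4q_t$, then (F2) gives $\Pr[N^{(t)}\le2q_t]\le1/K_t$. Otherwise, consider an episode that makes $v\ge1$ queries under $\pi^{(t-1)}$. It queries at most $v$ (tag, block) pairs in stage $t$ and enters one pair. Unless $\psi_t$ is among these at most $2v$ pairs, it runs identically under $\pi^{(t)}$ and does not pass. Hence
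$$\mathbb EZ\le8q_t/(K_tL_t)=q_t/\chi_t.$$

In both cases, $\Pr[E_t]$ is at most the $t$-th term of (3).

*Step 2: the censored run is unlikely to output a good policy.* Condition on $\psi_{<m}$. The sequential phase starts with no information about $\psi_m$.

If stage $m$ is a lock, at most $3^{q_m}$ policies can be output within budget. By Lemma 8(c), the success probability is at most $3^{\ell/10}2^{-\ell}<1/5$.

If it is a gate, consider the first $\lfloor q_m\rfloor$ queries made when $\pi^{(m-1)}$ answers. They touch the pair $\psi_m$ with probability at most $q_m/(K_mL_m)\le1/8$. Otherwise, an output within budget is one fixed policy, which is good with probability at most $1/L_m\le1/20$.

The total probability is at most $1/4+1/5<1/2$. ∎

### C.3 From one copy to dimension $d$

Take $\lfloor d/2\rfloor$ disjoint copies of a staged instance, each with its own secret. Each episode starts in a uniformly random copy. A shattered set contains at most two states from each copy, so the graph dimension is at most $d$.

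**Lemma 10.** Suppose a learner succeeds on this family with first-round budget $N_1$ and later budget $N'$. Then there is a one-copy learner with the same rounds that, for a uniformly random secret, respects budgets $36N_1/d$ and $36N'/d$ and has suboptimality at most $12\varepsilon$ with probability at least $1/2$.

*Proof.* Draw all secrets independently. Suboptimality is the average of the nonnegative suboptimalities in the copies. On a successful run, apply Markov's inequality to the two query counts and to the suboptimality. At least $3/4$ of the copies have all three quantities at most 12 times their averages. Since $\lfloor d/2\rfloor\ge d/3$, some fixed copy meets the stated bounds with probability at least $\frac23\cdot\frac34$. The one-copy learner simulates the other copies and draws each episode's copy index itself. ∎

### C.4 Choice of parameters

**Proof of Theorem 3.** Write $N_{\rm int}=ndH$, and suppose that each family below admits a successful learner. Lemma 10 gives one-copy budgets $q_1=36H/\alpha$ and $q=36nH$.

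Let $\kappa=C_0m^2$ for a large constant $C_0$. Set $K_1=100$ and $K_2=\lceil\kappa/\alpha\rceil$. Choose the first two stages as follows.

- If $\varepsilon>\mu/2500$, both are locks. Put $\eta=1$.
- Otherwise both are gates, with $w_1=1$ and $w_2=\lceil2500\,\varepsilon K_2/\mu\rceil$. Put $\eta=\varepsilon/\mu$.

In either case $1/\eta=\Theta(1+\mu/\varepsilon)$. In the second case, $\varepsilon\ge\mu\alpha$ gives $w_2=\Theta(\varepsilon K_2/\mu)$. The assumption $\varepsilon\le c_rR\alpha$ gives $\mu w_2\le R/(40m)\le\mu T/20$, so the gate is valid. In both cases, for $m\le r+1$ and sufficiently small $c_r$,
$$\chi_1=\Omega(H/m),\qquad\chi_2=\Omega(H/(m\eta)),\qquad\omega_j\min\{R,\mu w_j\}\ge25\varepsilon\quad(j=1,2).\tag{4}$$

*First family.* Take $m=2$, and regard all rounds after the first as the sequential phase. Condition (3) holds for large $C_0$, and $\varepsilon_0>12\varepsilon$ by (4). Lemmas 8(b), 9 and 10 force $q>\chi_2$. Thus
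$$n\eta\ge c.\tag{5}$$

*Second family.* Take $m=r+1$ and $q_m=0$. Stages $3,\dots,r$ are locks, and stage $m$ is a gate of width $\lfloor T/20\rfloor$. Set
$$K_3=\lceil\kappa n\eta\rceil,\qquad K_j=\lceil\kappa n\rceil\quad(4\le j\le m).$$
By (4) and (5), the left side of (3) is at most $1/100+O(m^2/\kappa)\le1/4$. The same lemmas now force $\varepsilon_0\le12\varepsilon$.

By (4), the minimum defining $\varepsilon_0$ is attained at some $j\ge3$. For these stages $w_j=\Omega(H/m)$, so $\min\{R,\mu w_j\}=\Omega(R/m)$. Consequently
$$\Omega\Big(\frac R{m\varepsilon}\Big)\le\frac1{\omega_m}\le100(2\kappa)^r\,\frac{n^k\eta}\alpha.$$
Take $k$-th roots and use $r\le2k$. This gives $n\ge(R\alpha/(\varepsilon\eta))^{1/k}/\mathrm{poly}(r)$. Together with (5), it proves the theorem. ∎

**Proof of Proposition 6.** Use two locks, with $K_1,K_2$ as above. Then (3) holds and $\varepsilon_0>12\varepsilon$. Apply Lemma 10, and keep Step 1 of Lemma 9.

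In each relabeling round, the trajectories and the set of querying episodes are fixed before any answer arrives. Within budget $q=36N_{\rm int}/d$, those episodes contain at most $qH$ states. By Lemma 8(a), the round has at most $2qH+1$ outcomes.

Step 2 therefore holds with $(2qH+1)^k$ in place of $3^{q_m}$. Success requires $(2qH+1)^k>2^\ell/5$, where $\ell=\Omega(H)$. ∎

## D Proofs for Theorem 4 and Corollary 5

**Upper bound.** For $r=1$, Lemma 11 shows that BC needs $\lceil DR/\varepsilon\rceil$ demonstrations.

For $r\ge2$, run Relay with $k=r-1$ and $\alpha=\min\{\varepsilon/\mu,1/\Lambda_r\}$. Then $\lambda\le3\Lambda_r$, and the total cost is $O(DH(\mu/\varepsilon+r\Lambda_r))$. Since $\Lambda_r=O(1)$ for $r\ge\log_2(R/\varepsilon)$, we never need more than $\lceil\log_2(R/\varepsilon)\rceil$ rounds.

**Lower bound.** Suppose budget $ndH$ suffices. First use $m=1$, with the whole learner as the sequential phase. If $\varepsilon\le\mu/25$, take a gate of width 1 with $K_1=\lfloor\mu/(25\varepsilon)\rfloor$. Otherwise take a lock with $K_1=1$. In both cases $\varepsilon_0>12\varepsilon$, so Lemmas 8–10 give
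$$n\ge c'(1+\mu/\varepsilon)\tag{6}$$
for a universal $c'\in(0,1]$.

This settles the case $r\ge\log_2(R/\varepsilon)$. It also settles the case $r\ge2$ and $H<40(r+1)$, because $\Lambda_r^r\le H(1+\mu/\varepsilon)^2$.

In the remaining cases $1/c_r$ is polylogarithmic. Put $\alpha=c'/n$. By (6), $\alpha\le\min\{1,\varepsilon/\mu\}$, and the first round uses at most $dH/\alpha$ annotations. For $r\ge2$ there are two possibilities.

- If $\varepsilon>c_rR\alpha$, then $n>c'c_rR/\varepsilon$. This suffices, since $\mu/\varepsilon+\Lambda_r=O(R/\varepsilon)$.
- Otherwise, Theorem 3 gives $n\ge c_r(c'\Lambda_r^r/n)^{1/(r-1)}$. Hence $n\ge c'c_r\Lambda_r$, which suffices together with (6).

For $r=1$, view the learner as having two rounds with $N_{\rm int}=0$. Theorem 3 excludes the second possibility, so $n=\Omega(R/\varepsilon)$. ∎

**Proof of Corollary 5.** The upper bounds follow with $D=O(\log B)$, since $\Lambda_2=\Theta(\sqrt{\mu R}/\varepsilon)$ and $\Lambda_3=O(\mu/\varepsilon)$.

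For the lower bounds, we may assume $n\le R/\varepsilon$. Since $\varepsilon\le\mu/2500$, the families used for (6) and for $r\le2$ consist of at most three gates. Each copy has $\prod_jK_jL_j=(HR/\varepsilon)^{O(1)}$ experts. We can therefore take $d=\Theta(\log B/\log(HR/\varepsilon))$ while keeping the class size at most $B$. ∎

## E Auxiliary Results

**Lemma 11.** Let $S_1,\dots,S_M$ be i.i.d. copies of a random set $S$ of at most $H$ states. Suppose that either $D\ge\ln(B/\delta)$ or $D\ge8\big(d\log_2(2MH+1)+\log_2(2/\delta)\big)$. With probability at least $1-\delta$, every $\pi\in\mathcal B$ that agrees with $\pi^E$ on all $S_i$ satisfies $\Pr[\pi\text{ errs on }S]\le D/M$.

*Proof.* The finite case is the union bound $Be^{-D}\le\delta$. In general, Sauer's lemma shows that the events "$\pi$ errs on $S$" have at most $G=(2MH+1)^d$ patterns on any $2M$ sets. The double-sampling bound [19] states that, for $Ma\ge8$, some event of probability greater than $a$ is missed by all $M$ samples with probability at most $2G\,2^{-aM/2}$. Take $a=D/M$. ∎

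**Lemma 12.** For independent $Y_i\in[0,H]$, with probability at least $1-\delta$,
$$\sum_iY_i\le2\sum_i\mathbb EY_i+H\ln(1/\delta).$$

*Proof.* Use $e^x\le1+2x$ on $[0,1]$ and apply Markov's inequality to $\exp(\sum_iY_i/H)$. ∎

**Lemma 13.** Given $M$ i.i.d. samples from a distribution $P$ in a family of size at most $B$, a maximum likelihood estimate $\hat P$ satisfies $\mathsf h^2(\hat P,P)\le\ln(B/\delta)/M$ with probability at least $1-\delta$.

*Proof.* Apply Markov's inequality to the square root of the likelihood ratio. A candidate $P'$ has likelihood at least that of $P$ with probability at most $(1-\mathsf h^2(P',P))^M$. Take a union bound. ∎

Bounds of the following kind are classical for Hellinger processes [21]. We include a proof.

**Lemma 14.** Let $\pi,\pi'$ be history-dependent policies, and let $x_h$ be the squared Hellinger distance between their action distributions at step $h$. Then
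$$\mathbb E^\pi\min\Big\{1,\sum_hx_h\Big\}\le10\,\mathsf h^2(\mathbb P^\pi,\mathbb P^{\pi'}).$$

*Proof.* Write $\zeta=\mathsf h^2(\mathbb P^\pi,\mathbb P^{\pi'})$. Let $Z_t$ be the square root of the likelihood ratio of $\pi'$ to $\pi$ over the first $t$ actions. Under $\mathbb P^\pi$, both $Z_t$ and $Z_t^2$ are supermartingales starting at 1, and
$$\zeta=1-\mathbb EZ_H=\sum_t\mathbb E[Z_{t-1}x_t].$$
Let $\nu$ be the first $t$ with $Z_t<1/2$, or $H$ if there is none. Then $\mathbb E\sum_{t\le\nu}x_t\le2\zeta$. Optional stopping gives $\mathbb EZ_\nu\ge\mathbb EZ_H$ and $\mathbb EZ_\nu^2\le1$. Hence
$$\Pr[\nu<H]\le4\,\mathbb E(1-Z_\nu)^2\le8\zeta.$$
Adding the two bounds proves the lemma. ∎
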